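# Preordered Norms in Formal Argumentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liao, Oren, van der Torre and Villata represented three detachment procedures, Greedy, Reduction and Optimization, by stable extensions of argumentation frameworks when the norms are totally ordered. Pardo and Straßer went on to modular orders. We treat arbitrary preorders, for finite systems of norms between literals. Extensions are defined through linearizations, and those of Reduction must be grounded in the context. We determine exactly the orders on which the original liftings are always correct. Last link represents Reduction precisely on interval orders. Weakest link represents Greedy precisely on the orders formed by placing above a chain either an antichain or at most three norms. With only two ranks, Greedy can already fail to be representable by any defeat relation on path arguments. We then represent all three procedures on every preorder by introducing further arguments. For Greedy, cubically many suffice. For Reduction and Optimization we add objections that mention at most $k$ norms. These frameworks are correct for all systems over an order if and only if the order does not contain $k+1$ mutually unrelated two-element chains.

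## 1 Introduction

Alchourrón and Makinson [1] proposed to resolve conflicts in a normative code by a partial ordering of its regulations. Partiality is natural here, since one authority may issue many norms and two authorities may be unrelated.

Liao, Oren, van der Torre and Villata [12] connected such reasoning with Dung's argumentation theory [7]. They work with abstract normative systems [19], where a norm is a pair of literals and an argument is a path of norms that starts in the context. They study three detachment procedures.

- *Greedy* repeatedly applies the best applicable norm, as in Brewka's prioritized default logic [3].
- *Reduction* guesses an outcome and checks it against the norms it triggers, following Brewka and Eiter [4].
- *Optimization* first selects a maximal set of jointly obeyable norms, following Hansen [11].

Their main result is that, on total orders, these procedures correspond to weakest link, to last link, and to weakest link with additional defeats. They leave preorders open. Pardo and Straßer [14] corrected problems in the translations and extended the scope to modular orders, that is, to rankings with ties.

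Let us illustrate what happens beyond rankings with a variant of the Order Puzzle. A corporal on a joint base receives four orders. An army captain wants the heat on, and an admiral wants it off. A navy lieutenant wants the window open, and an army colonel wants it closed. Ranks are comparable only within a service.

Each conflict is between unrelated officers, so last link and weakest link both allow the corporal to obey the captain and the lieutenant. Yet any merger of the two hierarchies puts the colonel or the admiral first, and that officer must be obeyed. Two decisions that are acceptable separately are unacceptable together. This leads to our research question.

> *On which priority orders do weakest link and last link represent the detachment procedures, and what must be added to represent them on all preorders?*

Let $\mu$ be the largest number of mutually unrelated two-element chains in the order, with $\mu=1$ if there is no such chain. Every modular order has $\mu=1$, and the example has $\mu=2$. Under stable semantics, and with the conventions listed in Remark 1, the answers are as follows.

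- **Greedy.** Weakest link is correct for all systems over an order exactly when the order is a chain topped by an antichain or by at most three norms (Theorem 1). For one system with two ranks, no relation on the path arguments that leaves the context undefeated is correct (Proposition 2). A framework with $O(n^3)$ arguments besides the context, where $n$ is the number of norms, is correct on every preorder (Theorem 2).
- **Reduction.** Last link, together with objections of size at most $k$, is correct for all systems over an order exactly when $\mu\le k$ (Theorem 3). In particular, last link alone is correct exactly on interval orders, and no other defeat relation covers more orders (Corollary 1).
- **Optimization.** Defeats on weakest norms, together with objections of size at most $k$, are correct for all systems over an order exactly when $\mu\le k$ (Theorem 4).

We also ask for frameworks, computable in polynomial time, with exactly one stable extension per outcome. They exist for Reduction and Optimization on all preorders. For Greedy they do not exist unless $\mathrm{NP}=\mathrm{UP}$.

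Section 2 defines the procedures and proves the combinatorial lemma behind the parameter $\mu$. Section 3 introduces the argumentation theory. Sections 4, 5 and 6 treat the three procedures in turn. Section 7 discusses related work, and Section 8 concludes.

## 2 Preordered hierarchical abstract normative systems

We replace the rank function of [12] by a preorder.

**Definition 1 (System).** A *system* is a tuple $\mathcal H=\langle L,N,C,\le\rangle$, where

- $L$ consists of $\top$ and the literals over a finite set of atoms;
- $N\subseteq L\times L$ is a set of norms;
- $C\subseteq L$ is a consistent set containing $\top$, called the context;
- $\le$ is a preorder on $N$.

The complement of a literal $x$ is $\overline x$, and a set is consistent if it contains no complementary pair. For $u=(a,x)$ we write $\mathit{ant}(u)=a$ and $\mathit{cons}(u)=x$. We put $n=|N|$.

We say that $u$ is *below* $v$, written $u<v$, if $u\le v$ and $v\not\le u$. We write $u\parallel v$ if $u\ne v$ and neither is below the other. This covers both ties and incomparability. An *antichain* is a set in which no norm is below another. The order is *total* if $u\parallel v$ never holds, and *modular* if it is induced by numerical ranks.

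A *linearization* is a strict total order $\gg$ on $N$ that contains $>$. We read $u\gg v$ as "$u$ precedes $v$". Every linearization of a subset of $N$ extends to $N$. For each $u$, some linearization *raises* $u$, meaning that only the norms above $u$ precede it. Likewise, some linearization *lowers* $u$, meaning that only the norms below $u$ follow it.

A system is *over* a finite preorder $P$ if $(N,\le)$ is isomorphic to $P$. When constructing such a system, we specify only some of its norms. The others receive fresh atoms as antecedents and consequents, so they are never triggered. The context is $\{\top\}$ unless stated otherwise.

**Definition 2 (Path, scenario).** A *path* is a nonempty sequence of distinct norms $(x_1,x_2),(x_2,x_3),\dots,(x_{m-1},x_m)$. For $R\subseteq N$, let $R(C)$ be the set of endpoints of paths that start in $C$ and use only norms of $R$. The set $R$ is *coherent* if $C\cup R(C)$ is consistent.

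A *scenario* is a consistent set $S$ with $C\subseteq S\subseteq L$ such that every member of $S\setminus C$ is reached from $C$ by a path within $S$. A norm $(a,x)$ is *triggered* in $S$ if $a\in S$. A triggered norm is *obeyed* if $x\in S$, and *violated* otherwise. We write $V(S)$ for the set of violated norms and $\mathit{out}(S)$ for the set of consequents of obeyed norms.

Since $S=C\cup\mathit{out}(S)$, a scenario is determined by its output. Every triggered norm $u$ is the last norm of a path from $C$ whose other norms are obeyed. To see this, append $u$ to a shortest path within $S$ from $C$ to $\mathit{ant}(u)$, or take $u$ alone if $\mathit{ant}(u)\in C$.

**Definition 3 (Greedy, Reduction, Optimization).** Fix a linearization.

- The *Greedy run* starts in the state $X=C$. A norm $(a,x)$ is *applicable* if it has not been applied, $a\in X$, and $X\cup\{x\}$ is consistent. As long as possible, the first applicable norm is applied and its consequent is added to $X$. The extension is the set of consequents of the applied norms.
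- The extensions by *Reduction* are the sets $\mathit{out}(S)$ for the scenarios $S$ that pass the following test. Take the norms triggered in $S$ and replace their antecedents by $\top$, keeping the first of any duplicates. The Greedy run on these norms must end in $S$.
- *Optimization* goes through the norms in order and keeps each one whose addition preserves coherence. The extension is $R(C)$, where $R$ is the set of kept norms.

An *extension of $\mathcal H$* by a procedure is an extension under some linearization.

The final state $S$ of a Greedy run is a scenario, and the extension is $\mathit{out}(S)$. Every $(a,x)\in V(S)$ then has $\overline x\in S$.

The other two procedures share a description in terms of justified violations.

**Definition 4 (Justification).** Let $S$ be a scenario, $v\in V(S)$ and $J\subseteq N\setminus V(S)$.

- For Reduction, $J$ *justifies* $v$ if $\overline{\mathit{cons}(v)}$ belongs to $C$ or is the consequent of an obeyed norm in $J$.
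- For Optimization, $J$ *justifies* $v$ if $J\cup\{v\}$ is incoherent.

**Lemma 1 (Justified violations).**

1. For every scenario $S$, the set $R=N\setminus V(S)$ is coherent and $R(C)=\mathit{out}(S)$. Every maximal coherent set has this form.
2. Under a fixed linearization, the extensions by Reduction, or by Optimization, are the sets $\mathit{out}(S)$ such that every $v\in V(S)$ has a justification, for that procedure, all of whose members precede $v$.

*Proof.* (1) A path from $C$ without violated norms stays in $S$, and every obeyed norm ends such a path. This proves the first claim. If $R$ is maximal coherent, then $S=C\cup R(C)$ is a scenario that violates no member of $R$. Maximality gives $R=N\setminus V(S)$.

(2) Optimization keeps a maximal coherent set, and each discarded norm is justified by the norms kept before it. Conversely, if $S$ satisfies the condition, induction along the linearization shows that exactly the norms of $N\setminus V(S)$ are kept.

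For Reduction, consider an atom not decided by $C$ on which some triggered norm has its consequent. The run in the test decides this atom according to the first such norm. It adds nothing else to $C$.

Suppose the run ends in $S$. Then each of these first norms is obeyed, and it justifies the violated norms on its atom. Violated norms on atoms decided by $C$ are justified by $\emptyset$.

Conversely, suppose the condition holds. Then none of these first norms is violated, so the run stays in $S$. Every $x\in S\setminus C$ is the consequent of a triggered norm, so the run decides its atom. Hence the run ends in $S$. ∎

We must therefore decide when a single linearization can serve all violated norms at once. The relevant parameter is the following.

**Definition 5 (Parallelism).** The *parallelism* $\mu(P)$ of a finite preorder $P$ is the largest $k$ for which there are $u_1,\dots,u_k,v_1,\dots,v_k$ with
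$$u_i<v_j\iff i=j.$$
If $P$ is an antichain, we put $\mu(P)=1$.

By transitivity, these $2k$ elements are distinct and there are no further strict comparisons among them. Thus $\mu(P)=1$ says that the strict order is an *interval order* [10]. Every modular order is an interval order. So are many others, such as a chain together with a norm unrelated to it.

**Definition 6 (Answered set).** Fix a scenario $S$ and one of the two notions of justification. A nonempty set $W\subseteq V(S)$ is *answered* if some member of $W$ has a justification none of whose elements is below a member of $W$.

**Lemma 2 (Small sets suffice).** For a scenario $S$ of a system over $P$, and for either Reduction or Optimization, the following are equivalent.

(a) $\mathit{out}(S)$ is an extension.

(b) Every nonempty $W\subseteq V(S)$ is answered.

(c) Every nonempty $W\subseteq V(S)$ with $|W|\le\mu(P)$ is answered.

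*Proof.* (a)⇒(b). Take a linearization as in Lemma 1, and let $v$ be the first member of $W$. A justification preceding $v$ precedes all of $W$. So none of its elements is below a member of $W$.

(b)⇒(a). List the norms one at a time. At each step choose a maximal remaining norm that either is not violated or has a justification already listed. If all norms get listed, Lemma 1 gives (a).

Suppose the process stops early, and let $W$ be the set of maximal remaining norms. Then $W\subseteq V(S)$, and every remaining norm is in $W$ or below a member of $W$. Justifications avoid $V(S)$. Hence an answer to $W$ gives some member of $W$ a justification containing no remaining norm. That member could have been listed, a contradiction.

(b)⇒(c) is immediate.

(c)⇒(b). Let ${\downarrow}W$ be the set of norms below some member of $W$. Choose a minimal nonempty $W'\subseteq W$ with ${\downarrow}W'={\downarrow}W$. If $|W'|\ge2$, minimality gives for each $v\in W'$ a norm that is below $v$ and below no other member of $W'$. Thus $|W'|\le\mu(P)$ in all cases. An answer to $W'$ is also an answer to $W$. ∎

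The next example shows that the bound in (c) is exact for every order.

**Example 1 (Cyclic system).** Let $2\le m\le\mu(P)$. After renumbering, $P$ contains elements $u_i,v_i$, indexed modulo $m$, whose only strict comparisons are $u_{i+1}<v_i$. Put
$$u_i=(\top,p_i),\qquad v_i=(\top,\neg p_i),\qquad S=\{\top,p_1,\dots,p_m\}.$$
Then $V(S)=\{v_1,\dots,v_m\}$. For both procedures, $J$ justifies $v_i$ exactly when $u_i\in J$. So $W$ is answered exactly when $v_i\in W$ and $v_{i-1}\notin W$ for some $i$.

Every nonempty proper subset of $V(S)$ is therefore answered, while $V(S)$ is not. In particular, $\mathit{out}(S)$ is an extension by neither procedure. The case $m=2$ is the example of the introduction.

## 3 Argumentation theory for a preordered system

### 3.1 Arguments

**Definition 7 (Arguments).** A *context argument* is an element of $C$, and it is its own conclusion. An *ordinary argument* is a path starting in $C$. Its conclusion is its endpoint, and its *sub-arguments* are its nonempty initial segments. Context arguments have no sub-arguments. The set of all these arguments is $\mathit{Arg}(\mathcal H)$.

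In set-theoretic expressions, we identify an ordinary argument with its set of norms.

### 3.2 Defeat relation between arguments

**Definition 8 (Weakest link, last link, defeat).** For ordinary arguments $\alpha$ and $\beta$:

- $\beta\prec_w\alpha$ if some norm of $\beta\setminus\alpha$ is below every norm of $\alpha\setminus\beta$;
- $\beta\prec_l\alpha$ if the last norm of $\beta$ is below the last norm of $\alpha$.

An argument $\beta$ *attacks* $\alpha$ on a sub-argument $\alpha'$ if $\beta$ and $\alpha'$ have complementary conclusions. Given $\prec$, this attack is a *defeat* if $\beta$ is a context argument or $\beta\not\prec\alpha'$. The resulting frameworks are $\mathcal F_w(\mathcal H)$ and $\mathcal F_l(\mathcal H)$. More generally, a *defeat relation* is any subset of the attack relation.

Both liftings are asymmetric. The first is the disjoint elitist order of Young et al. [20], which is the version of weakest link used in [12].

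**Remark 1 (Conventions).** We compare an attacker with the attacked sub-argument, and we require Greedy to preserve consistency, as the proofs and examples of [12] do. We also make two changes, both needed for the result on Reduction even on total orders.

First, extensions by Reduction must come from scenarios. Otherwise the norms $(a,b),(b,a)$ with context $\{\top\}$ would have the extension $\{a,b\}$, which no argument supports.

Second, inconsistent paths count as arguments. Otherwise the system $(\top,\neg x)<(\neg x,x)$ would have a stable extension, although it has no extension by Reduction.

### 3.3 Argument extensions and conclusion extensions

We use the semantics of Dung [7]. In particular, a set $E$ is *stable* if it consists of exactly the arguments that no member of $E$ defeats. The *output* of $E$ is the set of conclusions of its ordinary arguments.

**Definition 9 (Representation).** A framework *represents* a procedure for $\mathcal H$ if the outputs of its stable extensions are exactly the extensions of $\mathcal H$ by that procedure. The representation is *one-to-one* if distinct stable extensions have distinct outputs.

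For a scenario $S$, let $\mathit{Arg}(S)$ consist of the context arguments and the ordinary arguments all of whose norms are obeyed. Its output is $\mathit{out}(S)$. A *challenger* of $S$ is an ordinary argument whose last norm is violated and whose other norms are obeyed.

**Lemma 3 (Stable extensions).** Let $\prec$ be $\prec_w$ or $\prec_l$. The stable extensions of the corresponding framework are the sets $\mathit{Arg}(S)$, for the scenarios $S$ with the following property. For each challenger $\alpha$, some $\beta\in\mathit{Arg}(S)$ has the complementary conclusion and either is a context argument or satisfies $\beta\not\prec\alpha$.

*Proof.* There are no attacks within $\mathit{Arg}(S)$. Every argument outside it has a challenger as a sub-argument, and a challenger can be attacked from $\mathit{Arg}(S)$ only on itself. So $\mathit{Arg}(S)$ is stable exactly when the property holds.

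Now let $E$ be stable. It contains the context arguments. It is closed under sub-arguments, because a defeater of a sub-argument defeats the whole argument. Of two arguments with complementary conclusions, one defeats the other, by asymmetry.

Hence the conclusions of all members of $E$ form a scenario $S$, and $E\subseteq\mathit{Arg}(S)$. Since $E$ attacks no member of $\mathit{Arg}(S)$, equality holds. ∎

## 4 Representation results for Greedy

We first relate a Greedy run to weakest link. Suppose a literal $x\notin C$ is added during the run. Its *history* is the path that ends with the norm that first added $x$, preceded by the history of that norm's antecedent if the antecedent is not in $C$. A history is an argument, and its literals are distinct and consistent.

**Lemma 4 (Histories).** Consider the run under $\gg$. Let $\alpha$ be the history of $x$, and let $X$ be the state just before $x$ is first added. Let $\beta$ be an ordinary argument whose conclusion is not in $X$ and each of whose consequents is consistent with $X$. Then for every $u\in\alpha\setminus\beta$ there is $v\in\beta\setminus\alpha$ with $u\gg v$.

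*Proof.* Let $Y\subseteq X$ be the state in which $u$ is applied. The path $\beta$ starts in $Y$ and ends outside it. So it contains a norm $v$ with $\mathit{ant}(v)\in Y$ and $\mathit{cons}(v)\notin Y$. This norm is applicable in $Y$ and differs from $u$, so $u\gg v$.

The norms of $\alpha$ before $u$ have their consequents in $Y$. Those after $u$ have their antecedents outside $Y$. Hence $v\notin\alpha$. ∎

**Definition 10 (Unsettled part).** An element $u$ of $P$ is *unsettled* if $u\parallel v$ for some $v$. The *unsettled part* $T(P)$ consists of the unsettled elements and all elements above one of them.

The rest of $P$ is a chain lying below all of $T(P)$. So the condition in the next theorem says that $P$ is a chain topped by an antichain or by at most three elements.

**Theorem 1 (When Greedy is weakest link).** Let $P$ be a finite preorder. The framework $\mathcal F_w(\mathcal H)$ represents Greedy for every system $\mathcal H$ over $P$ if and only if $T(P)$ is an antichain or $|T(P)|\le3$.

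*Proof.* Write $T=T(P)$.

*Step 1: on any preorder, every Greedy extension is the output of a stable extension.*

Let $S$ be the final state of a run, and let $\beta$ be a challenger with conclusion $y$. Then $\overline y\in S$. If $\overline y\in C$, a context argument defeats $\beta$. Otherwise Lemma 4 applies to $\beta$ and the history $\alpha$ of $\overline y$, and gives $\alpha\not\prec_w\beta$. By Lemma 3, $\mathit{Arg}(S)$ is stable.

*Step 2: under the condition on $T$, the converse holds.*

Let $\mathit{Arg}(S)$ be stable. A run that never leaves $S$ ends in $S$, because $S$ is a scenario. Assume, for a contradiction, that every run leaves $S$.

Given a linearization, let $x$ be the first literal outside $S$ that its run adds, and let $X\subseteq S$ be the preceding state. The history $\alpha$ of $x$ is a challenger. Since $\overline x\notin X$, Lemma 3 gives an ordinary argument $\beta\in\mathit{Arg}(S)$ for $\overline x$ with $\beta\not\prec_w\alpha$.

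The last norm of $\alpha$ is violated, so it is not in $\beta$. Let $v^*$ be the $\gg$-last norm of the symmetric difference $\alpha\triangle\beta$. By Lemma 4, $v^*\in\beta\setminus\alpha$. If $v^*$ were not unsettled, it would be below every norm of $\alpha\setminus\beta$, giving $\beta\prec_w\alpha$. Since every norm outside $T$ follows all of $T$, we obtain, for every linearization,
$$v^*\in\beta\setminus\alpha,\qquad \alpha\triangle\beta\subseteq T,\qquad \beta\not\prec_w\alpha. \tag{1}$$

If $T$ is an antichain, choose a linearization in which the violated norms of $T$ follow its other norms. Then the last norm of $\alpha$ follows $v^*$, a contradiction.

Otherwise $|T|=3$. The path $\alpha$ contains no norm with consequent $\overline x$, and $\beta$ contains none with consequent $x$. So their last norms both lie in $T$. Three norms can contain a pair with complementary consequents on at most one atom. As $x\notin S$ and $\overline x\in S$, the literal $x$ is the same for all linearizations.

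Write $T=\{s,t,r\}$ with $\mathit{cons}(s)=x$ and $\mathit{cons}(t)=\overline x$. Two facts follow from (1).

(i) If $t$ is raised, then $\beta\setminus\alpha\ne\{t\}$. Otherwise $t=v^*$ would be below every norm of $\alpha\setminus\beta$.

(ii) If $s$ is lowered, then $\alpha\setminus\beta\ne\{s\}$. Otherwise $v^*<s$ would give $\beta\prec_w\alpha$.

If $\mathit{cons}(r)=x$, then $\beta\setminus\alpha=\{t\}$ for every linearization, against (i). If $\mathit{cons}(r)=\overline x$, then always $\alpha\setminus\beta=\{s\}$, against (ii).

In the remaining case, $s\in\alpha\setminus\beta$ and $t\in\beta\setminus\alpha$ for every linearization. Raise $t$. By (i), we get $\beta\setminus\alpha=\{t,r\}$ and $\alpha\setminus\beta=\{s\}$. By (1), neither $t$ nor $r$ is below $s$. Now lower $s$ instead. It becomes the last norm of $T$, so $v^*=s\in\alpha$, against (1).

*Step 3: two patterns in $P$ make weakest link fail.*

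*Pattern A* consists of $u_1\parallel u_2$ and two distinct elements $w_1,w_2$, each above $u_1$ or $u_2$. As in the example in Section 7 of [12], put
$$u_1=(\top,b),\quad u_2=(\top,c),\quad w_1=(b,\neg c),\quad w_2=(c,\neg b).$$
If $u_1\gg u_2$, then $w_1\gg u_2$ and the run adds $\neg c$. Otherwise it adds $\neg b$. So $\{b,c\}$ is not a Greedy extension. However, $[u_2]\not\prec_w[u_1,w_1]$ and $[u_1]\not\prec_w[u_2,w_2]$, so it is the output of a stable extension.

*Pattern B* consists of four distinct elements with $v<w$, $u_1\parallel u_2$, and $v$ below neither $u_1$ nor $u_2$. Take the context $\{\top,c\}$ and put
$$u_1=(\top,a),\quad u_2=(c,a),\quad w=(a,b),\quad v=(a,\neg b).$$
The only Greedy extension is $\{a,b\}$. However, $[u_2,v]\not\prec_w[u_1,w]$ and $[u_1,v]\not\prec_w[u_2,w]$. So $\{a,\neg b\}$ is the output of a stable extension.

*Step 4: if $|T|\ge4$ and $T$ is not an antichain, one of the patterns occurs.*

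Assume that A does not occur. Since $T$ is not an antichain, there are $u\parallel z$ and $w>u$. Then $w$ is the only element above $u$ or $z$. Take $y\in T\setminus\{u,z,w\}$. If $y\parallel z$, then $u<w$ and the pair $y,z$ form B.

Otherwise $y<z$. An unsettled element below $y$ would have both $y$ and $z$ above it, giving A. So $y$ is itself unsettled, and $z$ is the only element above it. But then $y\parallel u$, and this pair forms A with $z$ and $w$, a contradiction. ∎

One might hope that a better lifting would cover substantially more orders. The next two propositions limit this hope.

**Proposition 1 (One unsettled pair is an obstacle).** Suppose that an unsettled element of $P$ has at least four elements above it. Then, for some system over $P$, no defeat relation on $\mathit{Arg}(\mathcal H)$ represents Greedy.

*Proof.* Let $u\parallel z$ and $w_1,\dots,w_4>u$. Put $u=(\top,b)$, $z=(\top,c)$ and
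$$w_1=(b,x),\quad w_2=(b,y),\quad w_3=(c,\neg x),\quad w_4=(c,\neg y).$$
The Greedy extensions are $\{b,c,x,y\}$, when $u\gg z$, and $\{b,c,\neg x,\neg y\}$, when $z\gg u$.

The first forces $[u,w_1]$ to defeat $[z,w_3]$, which has no other attacker. The second forces $[z,w_4]$ to defeat $[u,w_2]$. Then $\{\top,[u],[z],[u,w_1],[z,w_4]\}$ is stable, and its output $\{b,c,x,\neg y\}$ is not a Greedy extension. ∎

It does not help in general to add defeats between arguments that do not attack each other, or to use another of Dung's semantics.

**Proposition 2 (Paths do not suffice).** There is a modular system with eight norms and two ranks that has the following property. For every binary relation on $\mathit{Arg}(\mathcal H)$ that leaves the context argument undefeated, the family of outputs under each of the stable, preferred, complete and grounded semantics differs from the family of Greedy extensions.

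*Proof.* With indices modulo $4$, give rank $1$ to $u_j=(\top,b_j)$ and rank $2$ to $w_j=(b_j,\neg b_{j+1})$. The ordinary arguments are $A_j=[u_j]$, for $b_j$, and $B_j=[u_{j-1},w_{j-1}]$, for $\neg b_j$.

Every run starts with some $u_j$ followed by $w_j$. So no Greedy extension contains all four $b_j$.

Consider a run in which the norms of rank $1$ are ordered beginning with $u_{j-1},u_{j-2},u_{j-3}$, and another in which they begin with $u_{j-1},u_{j+1}$. Each conclusion has only one argument. A correct framework must therefore have the extensions
$$E_j=\{\top,B_j\}\cup\{A_i:i\ne j\},\qquad E'_j=\{\top,B_j,B_{j+2},A_{j+1},A_{j+3}\}.$$
This excludes grounded semantics.

Let $D=\{\top,A_0,A_1,A_2,A_3\}$. Any two members of $D$ lie in a common $E_j$, so $D$ is conflict-free. The set $E'_j$ contains $B_j$ and all of $E_{j+2}\setminus\{A_j\}$. Hence, if $E_{j+2}$ defeats $B_j$, then $A_j$ defeats $B_j$.

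Under stable semantics, $E_{j+2}$ does defeat $B_j$ for every $j$. So $D$ is stable.

Under preferred or complete semantics, only $B_j$ can defeat $A_j$, since every other argument shares an extension with $A_j$. If it does, then $E_{j+2}$ must defend $A_j$, so $A_j$ defeats $B_j$. Thus $D$ is admissible and is contained in a preferred extension, which is also complete.

In each case some output contains all four $b_j$, a contradiction. ∎

A general representation must therefore use other arguments. We let them record the position of a norm and the step at which it is applied.

**Definition 11 (Staged framework).** The framework $\mathcal G(\mathcal H)$ contains the context arguments and, for $u\in N$, $1\le p,t\le n$ and each antecedent $a$ of a norm:

- a *position argument* $\pi(u,p)$, stating that $u$ has position $p$;
- a *gap argument* $\gamma(a,t)$, stating that $a$ has not been obtained before step $t$;
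- a *step argument* $\sigma(u,p,t)$, stating that $u$ has position $p$ and is applied at step $t$.

The ordinary arguments are the step arguments, and $\sigma(u,p,t)$ has conclusion $\mathit{cons}(u)$. The defeats are the following.

1. $\pi(u,p)$ defeats $\pi(u,q)$ for $q>p$. It also defeats $\pi(v,p)$ when $v\ne u$ and $u\not<v$.
2. $\pi(v,p)$ defeats $\sigma(u,p,t)$ when $v\ne u$.
3. $\gamma(a,t)$ is defeated by the context argument $a$, if present, and by each $\sigma(v,q,s)$ with $s<t$ and $\mathit{cons}(v)=a$. It defeats each $\sigma(u,p,t)$ with $\mathit{ant}(u)=a$.
4. $\sigma(u,p,t)$ is defeated by the context argument $\overline{\mathit{cons}(u)}$, if present. It is also defeated by each $\sigma(v,q,s)$ with $s<t$ such that $v=u$ or $\mathit{cons}(v)=\overline{\mathit{cons}(u)}$.
5. $\sigma(v,q,t)$ defeats $\sigma(u,p,t)$ when $q<p$.

Whether one argument defeats another depends only on the two arguments and, in clause 1, on the priority between their norms. In particular, adding norms or facts never changes a defeat between existing arguments.

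**Theorem 2 (Greedy on all preorders).** For every system $\mathcal H$, the framework $\mathcal G(\mathcal H)$ represents Greedy. It has at most $n^3+2n^2+|C|$ arguments.

*Proof.* Divide the arguments into blocks. The context comes first. Next come the position arguments, with one block for each $p=1,\dots,n$. Then, for $t=1,\dots,n$, come the gap arguments for $t$ and the step arguments for $t$, as two blocks.

No defeat goes to an earlier block. So a set is stable exactly when, in each block, it selects a stable extension among the *survivors*, the arguments not defeated by its members in earlier blocks.

Suppose positions $1,\dots,p-1$ have been filled. The survivors for position $p$ are the arguments $\pi(u,p)$ with $u$ not yet placed. Of any two survivors, one defeats the other. A survivor defeats all the others exactly when its norm is maximal among those remaining. Hence the possible selections in the position blocks are exactly the linearizations.

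Fix one of them. Assume inductively that the step arguments selected before $t$ describe its Greedy run up to that point, with state $X$. By clause 3, $\gamma(a,t)$ is selected exactly when $a\notin X$. By clauses 2–4, $\sigma(u,p,t)$ survives exactly when $p$ is the position of $u$ and $u$ is applicable. By clause 5, the only stable selection is the survivor with least position, or nothing if there is no survivor.

A run has at most $n$ steps. Thus each linearization determines exactly one stable extension, whose output is its Greedy extension. ∎

Different stable extensions of $\mathcal G(\mathcal H)$ may have the same output. Under a standard complexity assumption, this is unavoidable. Recall that UP is the class of problems accepted by nondeterministic polynomial-time machines with at most one accepting computation on each input.

**Proposition 3 (No efficient one-to-one representation).** Deciding whether a given set is a Greedy extension is NP-complete, even for modular systems with at most two norms of each rank. If one-to-one representations of Greedy for these systems can be computed in polynomial time, then $\mathrm{NP}=\mathrm{UP}$.

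*Proof.* A linearization is a certificate of membership. For hardness, take a CNF formula with variables $1,\dots,m$. Use atoms $a_0,\dots,a_m$, atoms $t_i,f_i$ for each variable, and an atom $c_j$ for each clause. The context is $\{\top,a_0\}$. In decreasing order of rank, the norms are:

1. $(t_i,c_j)$ if variable $i$ occurs positively in clause $j$, and $(f_i,c_j)$ if it occurs negatively;
2. $(a_m,\neg c_j)$ for each $j$;
3. $(t_i,a_i)$ and $(f_i,a_i)$ for each $i$;
4. for $i=m,\dots,1$, the tied pair $(a_{i-1},t_i)$, $(a_{i-1},f_i)$.

There are no other ties. For $i=1,\dots,m$ in turn, a run adds one of $t_i,f_i$, then the atoms of the clauses that this choice satisfies, and then $a_i$. The unused choice norms wait, because each later pair outranks the earlier ones. Every truth assignment arises in this way.

Once $a_m$ is added, the run adds $\neg c_j$ for each unsatisfied clause. If there is no such clause, it goes on to apply all norms outside group 2. So the set $U$ of all atoms other than $a_0$ is a Greedy extension exactly when the formula is satisfiable.

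Given a one-to-one representation, guess a set of arguments and check that it is stable with output $U$. At most one guess succeeds, so satisfiability is in UP. ∎

## 5 Representation results for Reduction

Last link examines violated norms one at a time. Lemma 2 shows that they must be examined in groups of up to $\mu(P)$. We express this by objections. An objection claims that all norms in a set are violated and that no answer is available. It defeats itself, so every stable extension has to refute it.

**Definition 12 (Last link with objections).** For $k\ge1$, the framework $\mathcal F_l^k(\mathcal H)$ adds two kinds of auxiliary argument to $\mathcal F_l(\mathcal H)$.

For each antecedent $a$, there is a *gap* $\gamma(a)$. It is defeated by every member of $\mathit{Arg}(\mathcal H)$ with conclusion $a$.

For each $W\subseteq N$ with $2\le|W|\le k$, there is an *objection* $\omega(W)$. It is defeated by itself and, for each $v\in W$, by

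1. the gap $\gamma(\mathit{ant}(v))$ and every argument with conclusion $\mathit{cons}(v)$;
2. the context argument $\overline{\mathit{cons}(v)}$, if present;
3. every ordinary argument with conclusion $\overline{\mathit{cons}(v)}$ whose last norm is below no member of $W$.

There are no other new defeats.

**Theorem 3 (Reduction is last link plus objections).** Let $P$ be a finite preorder and $k\ge1$. The framework $\mathcal F_l^k(\mathcal H)$ represents Reduction for every system $\mathcal H$ over $P$ if and only if $\mu(P)\le k$. The representation is then one-to-one.

*Proof.* No auxiliary argument defeats a member of $\mathit{Arg}(\mathcal H)$. Hence the stable extensions are the sets
$$E_S=\mathit{Arg}(S)\cup\{\gamma(a):a\notin S\}$$
such that $\mathit{Arg}(S)$ is stable in $\mathcal F_l(\mathcal H)$ and $E_S$ defeats every objection.

The last norms of challengers are exactly the violated norms. The last norms of the ordinary arguments in $\mathit{Arg}(S)$ are exactly the obeyed norms. By Lemma 3, $\mathit{Arg}(S)$ is therefore stable exactly when every singleton in $V(S)$ is answered.

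The set $E_S$ defeats $\omega(W)$ by clause 1 exactly when $W\not\subseteq V(S)$. If $W\subseteq V(S)$, it defeats $\omega(W)$ by clause 2 or 3 exactly when $W$ is answered. So $E_S$ is stable exactly when every nonempty $W\subseteq V(S)$ with $|W|\le k$ is answered.

If $\mu(P)\le k$, Lemma 2 gives the representation. It is one-to-one because $\mathit{out}(S)$ determines $S$. If $\mu(P)>k$, take Example 1 with $m=k+1$. There $E_S$ is stable, but its output is not an extension. ∎

**Example 2 (Joint base, continued).** Let $W$ consist of the orders of the colonel and the admiral. The captain's order is below the first and the lieutenant's is below the second, so neither defeats $\omega(W)$. Obeying either senior officer defeats it by clause 1. The objection thus removes exactly the unwanted outcome.

For $k=1$ there are no objections, and the gaps defeat nothing. This case determines the exact scope of last link.

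**Corollary 1 (When Reduction is last link).** For a finite preorder $P$, the following are equivalent.

(a) The strict part of $P$ is an interval order.

(b) $\mathcal F_l(\mathcal H)$ represents Reduction for every system over $P$.

(c) For every system over $P$, some defeat relation on $\mathit{Arg}(\mathcal H)$ represents Reduction.

*Proof.* Theorem 3 gives (a)⇒(b), and (b)⇒(c) is immediate.

If (a) fails, take Example 1 with $m=2$. The ordering $v_2\gg u_1\gg v_1\gg u_2$ gives the extension $\{p_1,\neg p_2\}$. By symmetry, $\{\neg p_1,p_2\}$ is also an extension. These two force $[u_i]$ to defeat $[v_i]$ for both $i$. Then $\{\top,[u_1],[u_2]\}$ is stable, although $\{p_1,p_2\}$ is not an extension. ∎

For fixed $k$, Theorem 3 uses $O(n^k)$ objections. The exponent is optimal among constructions of this kind, however the defeaters of the objections are chosen.

**Proposition 4 (Number of objections).** For $k\ge2$ and $m\ge1$, there is a system with $2km$ norms and parallelism $k$ that has the following property. Suppose Reduction is represented by a defeat relation on $\mathit{Arg}(\mathcal H)$, expanded by the gaps and by $q$ self-defeating arguments, where no added argument defeats a member of $\mathit{Arg}(\mathcal H)$. Then $q\ge m^k$.

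*Proof.* For $i$ modulo $k$ and $1\le j\le m$, put $u_{ij}=(\top,p_{ij})$ and $v_{ij}=(\top,\neg p_{ij})$. The strict comparisons are $u_{i+1,j'}<v_{ij}$ for all $i,j,j'$. The parallelism is $k$. The only gap is $\gamma(\top)$, which is never accepted.

A *selection* chooses one literal on each atom. Call the atoms with first index $i$ the $i$th *group*. A set of violated norms that contains some $u_{ij}$ is answered by $\{v_{ij}\}$. A nonempty set of violated norms $v_{ij}$ is answered exactly when it misses some group. By Lemma 2, a selection is an extension exactly when it is entirely negative on some group.

Every literal occurs in such a selection, so complementary arguments must defeat each other. Thus every selection gives a stable extension before the expansion.

There are $m^k$ selections with exactly one positive literal in each group. Each must leave some self-defeating argument undefeated. Suppose two of them, $X$ and $Y$, differ in group $i$ and leave the same argument undefeated.

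Let $Z$ agree with $X$ outside group $i$ and be entirely negative on that group. Then $Z\subseteq X\cup Y$, so $Z$ also leaves this argument undefeated. But $Z$ is an extension, a contradiction. Hence $q\ge m^k$. ∎

## 6 Representation results for Optimization

For Optimization, a single unsettled pair already makes auxiliary arguments necessary.

**Example 3 (Nested extensions).** Given $u\parallel z$, put $u=(\top,h)$ and $z=(h,\neg h)$. The extensions are $\{h\}$ and $\emptyset$. A representation on $\mathit{Arg}(\mathcal H)$ with undefeated context would have the stable extension $\{\top\}$ and also a larger one. This is impossible, since no stable extension properly contains another.

We retain the idea of [12] that a conflict should be blamed on a weakest norm involved in it. We make the conflict itself into an argument.

**Definition 13 (Weakest norms with objections).** For $k\ge1$, the framework $\mathcal F_o^k(\mathcal H)$ contains $\mathit{Arg}(\mathcal H)$ and the following auxiliary arguments:

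- a *marker* $\nu(u)$ for each $u\in N$;
- a *reason* $\rho(\Gamma,v)$ *against* $v$, whenever $\Gamma\subseteq N\setminus\{v\}$, the set $\Gamma\cup\{v\}$ is incoherent, and no member of $\Gamma$ is below $v$;
- an *objection* $\omega(W)$ for each $W\subseteq N$ with $2\le|W|\le k$.

An ordinary argument *uses* its norms, $\nu(u)$ uses $u$, and $\rho(\Gamma,v)$ uses the members of $\Gamma$. The only defeats are these.

1. A reason against $v$ defeats every argument that uses $v$.
2. $\omega(W)$ is defeated by itself and by each $\nu(v)$ with $v\in W$. It is also defeated by each $\rho(\Gamma,v)$ such that $v\in W$ and no member of $\Gamma$ is below a member of $W$.

**Theorem 4 (Optimization is weakest norm plus objections).** Let $P$ be a finite preorder and $k\ge1$. The framework $\mathcal F_o^k(\mathcal H)$ represents Optimization for every system $\mathcal H$ over $P$ if and only if $\mu(P)\le k$. The representation is then one-to-one.

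*Proof.* For $R\subseteq N$, let $E_R$ be the set of arguments, other than objections, that use only norms of $R$.

Let $E$ be stable, and let $R$ be the set of norms against which $E$ contains no reason. By stability, $E=E_R$.

Suppose $R$ is incoherent. Choose a norm $v$ that is minimal in $R$ with respect to $<$. Then $\rho(R\setminus\{v\},v)$ is a reason in $E_R$, contradicting $v\in R$. So $R$ is coherent.

For each $v\notin R$, the set $E_R$ contains a reason against $v$, so $R\cup\{v\}$ is incoherent. Thus $R$ is maximal coherent. By Lemma 1, $R=N\setminus V(S)$ for a scenario $S$.

Now take any scenario $S$ and put $R=N\setminus V(S)$. Since $R$ is coherent, $E_R$ contains no reason against a member of $R$, and so it is conflict-free.

For $v\in V(S)$, the set $E_R$ contains a reason against $v$ exactly when $\{v\}$ is answered. Such reasons are necessary to defeat the markers outside $E_R$. They also suffice to defeat every argument outside $E_R$ other than the objections. Finally, $E_R$ defeats $\omega(W)$ exactly when $W\not\subseteq V(S)$ or $W$ is answered.

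Hence $E_R$ is stable exactly when every nonempty $W\subseteq V(S)$ with $|W|\le k$ is answered. Its output is $R(C)=\mathit{out}(S)$, which determines $S$. Lemma 2 gives the one-to-one representation when $\mu(P)\le k$. Example 1 with $m=k+1$ refutes it when $\mu(P)>k$. ∎

The frameworks of Theorems 3 and 4 can be exponentially large, as can those of [12]. If arguments need not have a normative reading, a standard circuit construction gives polynomial size. This contrasts with Proposition 3.

**Corollary 2 (Polynomial one-to-one representations).** For Reduction and for Optimization, on arbitrary preorders, a one-to-one representation can be computed in polynomial time.

*Proof.* Given $U\subseteq L$, check that $S=C\cup U$ is a scenario with output $U$, and carry out the listing in the proof of Lemma 2. It finishes exactly when $U$ is an extension, whatever choices are made. Justifications are closed under supersets within $N\setminus V(S)$. So at each step it suffices to test the set of all non-violated norms already listed. Extensions are thus recognizable in polynomial time.

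We can therefore compute from $\mathcal H$, in polynomial time, a circuit of NOR gates that has an input for each $x\in L$ and accepts exactly the extensions.

Represent input $x$ by an ordinary argument with conclusion $x$, in mutual defeat with a new auxiliary argument. Represent each gate by an auxiliary argument defeated by its inputs. Add one self-defeating argument that is defeated by the output gate. Each accepted input extends to exactly one stable extension, and no rejected input extends to any. ∎

## 7 Discussions and related work

The closest earlier results are those of Liao et al. [12] for total orders and of Pardo and Straßer [14] for modular orders. Modular orders have parallelism $1$. Thus already the case $k=1$ of Theorems 3 and 4 covers more orders, and Theorems 2–4 together cover all preorders. Pardo and Straßer also treat non-normal defaults, which we do not. They reported problems in the original translations, and we claim no novelty for the adjustments in Remark 1.

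Young, Modgil and Rodrigues [20] express prioritized default logic in ASPIC$^+$, including partially ordered priorities. They calculate a structure-preference order from the whole theory, and their treatment of partial orders passes through linearizations of the argument preference. We ask for one framework whose stable extensions give all outcomes. Proposition 2 shows that this is impossible on path arguments, even if the relation may depend on the whole system.

Chen et al. [5] and Pardo et al. [15] compare variants of weakest link with prioritized default logic on modular orders. They prove impossibility results under the axioms of Dung [8]. The second paper also gives an attack relation under which every extension of the logic is a stable belief set. Proposition 2 assumes only that the context is undefeated. Theorem 2 shows that an exact representation with locally determined defeats becomes possible once the arguments change.

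Encoding the order of rule application inside the target formalism is a familiar technique; see Delgrande and Schaub [6]. The proof of Proposition 2 uses the pairs of arguments that occur together in extensions, as in the work on realizability by Dunne et al. [9]. Rintanen [17] classified the complexity of reasoning in prioritized default logics. Proposition 3 concerns the recognition of a single extension.

The listing used in Lemma 2 adapts known tests for preferred answer sets [4] and for completion-optimal repairs [18]. Its case $\mu=1$ is close to Rabinovitch's observation [16] about linear extensions of interval orders that place one set over another. What the lemma and Example 1 add is the exact size of the sets that must be tested on each order.

The reasons of Definition 13 follow the argumentative treatments of preferred subtheories by Modgil and Prakken [13] and of repairs by Bienvenu and Bourgaux [2]. The latter identify stable extensions with Pareto-optimal repairs. They note that completion-optimal repairs, which are defined through total extensions of the priorities, have no counterpart in their frameworks. Objections close the corresponding gap for preordered norms.

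## 8 Conclusions

We have represented Greedy, Reduction and Optimization in formal argumentation for every finite preordered system of norms between literals. We have also found the exact classes of orders on which weakest link and last link are always correct.

The procedures behave differently once totality is dropped. Reduction and Optimization are governed by the number of mutually unrelated chains of command, and both have polynomial one-to-one representations. Greedy is already affected by ties. It needs arguments other than paths, and it has no efficiently computable one-to-one representation unless $\mathrm{NP}=\mathrm{UP}$.

Two questions remain. Theorem 1 and Proposition 1 do not fully classify the orders on which *some* defeat relation on paths represents Greedy. The undecided orders are among those in which each unsettled norm has at most three norms above it. It is also open how these boundaries change for norms with compound antecedents and for permissions.
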